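# A short proof of the lower bound for scenario reduction with respect to discrepancy distances

Claude

*Autonomous unpublished manuscript*

**Abstract** Henrion, Küchler and Römisch bounded from below the error of reducing a probability measure with $N$ atoms to one with $n<N$ atoms, measured by the discrepancy of an isolating system of Borel sets. Their proof solves nested minimization problems over weights and supports. In this paper, the bound is obtained from the pigeonhole principle and one summation, and the reduced atoms may be placed anywhere. For the cell discrepancy on $\mathbb{R}^s$, the bound holds with an additional factor $2^{-s}$, which is best possible. A short proof of the same authors' result on supporting cells is also given.

**Keywords** Stochastic programming · Scenario reduction · Discrepancy · Kolmogorov metric · Supporting cells

## 1 Introduction

The distance in which a scenario set should be approximated depends on the stability properties of the stochastic program at hand (see [9, 10] for surveys). Fortet-Mourier metrics are used for convex models [1], whereas chance constraints and integer recourse lead to discrepancies. Scenario reduction with respect to discrepancies was developed by Henrion, Küchler and Römisch in [4] and, for polyhedral discrepancies, in [3]. The purpose of this paper is to simplify the proofs of the central results of [4].

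For a system $\mathcal{B}$ of Borel subsets of $\mathbb{R}^s$ and probability measures $P,Q$, put

$$\alpha_{\mathcal{B}}(P,Q):=\sup_{B\in\mathcal{B}}|P(B)-Q(B)|.$$

Two examples used below are the system $\mathcal{B}_{sing}$ of singletons and the system $\mathcal{B}_{cell}$ of cells $[z]:=\{x\in\mathbb{R}^s\mid x\le z\}$. Inequalities between vectors, including strict ones, are meant in every coordinate. Throughout, $P=\sum_{i=1}^N p_i\delta_{\xi^i}$ is a probability measure with distinct atoms $\xi^i$ and weights $p_i>0$. Given $1\le n\le N$, the reduction problem asks for

$$\Delta_{\mathcal{B}}:=\inf\bigl\{\alpha_{\mathcal{B}}(P,Q)\bigm| Q(S)=1\text{ for some }S\subseteq\{\xi^1,\dots,\xi^N\},\ \#S=n\bigr\},\tag{1}$$

where $Q$ ranges over probability measures. Theorem 2.1 of [4] states that

$$\Delta_{\mathcal{B}}\ \ge\ L_n:=\max\Bigl\{p_{n+1},\ \frac1n\sum_{i=n+1}^N p_i\Bigr\},\tag{2}$$

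provided that $n<N$, $p_1\ge\dots\ge p_N$ and $\mathcal{B}$ is isolating (Definition 2.1 below).

The proof in [4], which is the only complete one known to us, encodes supports by selection mappings. It solves a minimax problem over the simplex for each selection and then minimizes over all selections. Afterwards, [4, Remark 2.1] interprets the two terms of $L_n$ as errors at discarded and at retained atoms, without giving a separate argument. We owe this viewpoint to that remark. Our contribution is a direct verification that makes both minimizations unnecessary. It is a gain in economy and involves no new principle.

The longest proof in [4] is that of Proposition 3.1 on supporting cells, which fills the Appendix and underlies the algorithm for the cell discrepancy. We replace it by the choice of a maximal point in a finite grid. This device is borrowed from related settings. Such grids were used for the star discrepancy by Niederreiter [8], and the step of raising one coordinate to the next grid value appears in Gnewuch, Wahlström and Winzen [2, Lemma 4.1]. Maximal open orthants and the points bounding them are also studied in multi-objective optimization [5, Proposition 2.6 and Sect. 4.2]. None of our proofs relies on a cited result.

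In Sect. 2, we prove (2), discuss its sharpness and derive its counterpart for cells. Section 3, which is independent of Sect. 2, treats supporting cells.

## 2 Lower bounds and extremal measures

In this section, let $1\le n<N$ and $p_1\ge\dots\ge p_N$. We write $P(x)$ for $P(\{x\})$.

### 2.1 Isolating systems

The following notion is taken from [4].

**Definition 2.1** A system $\mathcal{B}$ is *isolating* if, for every finite $X\subseteq\mathbb{R}^s$ and every $x\in X$, some $B\in\mathcal{B}$ satisfies $B\cap X=\{x\}$.

Singletons, closed rectangles, closed convex sets and closed sets all form isolating systems. It costs nothing to let the reduced measure have atoms outside the support of $P$, a setting called continuous scenario reduction in [11].

**Theorem 2.1** *Let $\mathcal{B}$ be isolating, $1\le n<N$ and $p_1\ge\dots\ge p_N$. Then every probability measure $Q$ concentrated on a set $S\subseteq\mathbb{R}^s$ of $n$ points satisfies*

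$$\alpha_{\mathcal{B}}(P,Q)\ \ge\ \max\Bigl\{p_{n+1},\ \frac1n\sum_{i=n+1}^N p_i\Bigr\}.$$

*In particular,* (2) *holds.*

*Proof* Put $\varepsilon:=\alpha_{\mathcal{B}}(P,Q)$. Both measures are concentrated on the finite set $X:=S\cup\{\xi^1,\dots,\xi^N\}$, so isolating its points gives

$$|P(x)-Q(x)|\le\varepsilon\qquad(x\in X).\tag{3}$$

Some $\xi^i$ with $i\le n+1$ lies outside $S$, and there (3) yields $p_{n+1}\le p_i\le\varepsilon$. Summing (3) over $S$ yields

$$1=Q(S)\le P(S)+n\varepsilon\le p_1+\dots+p_n+n\varepsilon,$$

that is, $\sum_{i=n+1}^N p_i\le n\varepsilon$. □

*Remark 2.1* For every $P$ and $n<N$, the bound is the best one valid for all isolating systems. Indeed, with $\rho:=\sum_{i=n+1}^N p_i$, the measure $Q^*:=\sum_{i=1}^n(p_i+\rho/n)\delta_{\xi^i}$ is feasible in (1). It differs from $P$ by $\rho/n$ at each retained atom and by $p_i$ at each discarded atom $\xi^i$. Hence $\Delta_{\mathcal{B}_{sing}}=L_n$.

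These weights occur in [4, (10)], and they also give the Euclidean projection onto the $n$-sparse probability vectors [7, Theorem 1]. The proof in [4] has to find them and establish their optimality, whereas the proof above does not use them.

### 2.2 The case of the cell discrepancy

Cells are not isolating, and (2) may fail for them [4, Example 2.2]. A substitute follows from the inclusion-exclusion argument classically used to compare rectangles with cells (cf. [6, Chap. 2]).

**Corollary 2.1** *Let $1\le n<N$ and $p_1\ge\dots\ge p_N$. Then $\alpha_{\mathcal{B}_{cell}}(P,Q)\ge2^{-s}L_n$ for every probability measure $Q$ concentrated on $n$ points of $\mathbb{R}^s$.*

*Proof* The signed measure $\mu:=P-Q$ has finite support. Thus, for any $x\in\mathbb{R}^s$ and sufficiently small $h>0$,

$$\mu(x)=\mu\Bigl(\prod_{j=1}^s(x_j-h,x_j]\Bigr)=\sum_{e\in\{0,1\}^s}(-1)^{e_1+\dots+e_s}\mu([x-he]).$$

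Therefore $\alpha_{\mathcal{B}_{sing}}(P,Q)\le2^s\alpha_{\mathcal{B}_{cell}}(P,Q)$, and Theorem 2.1 applies to the left-hand side. □

The factor $2^{-s}$ cannot be increased in any dimension.

*Example 2.1* Let $P$ be uniform on $\{-1,0,1\}^s$, so that $N=3^s$, and let $n=N-1$. Then $L_n=1/N$. The signed measure $\nu:=\delta_0-\frac12(\delta_{-1}+\delta_1)$ on $\mathbb{R}$ has total mass zero, and its distribution function takes the values $0$ and $\pm\frac12$. The product $\nu^{\otimes s}$ has mass $1$ at the origin and mass at most $\frac12$ at every other point. Hence $Q:=P-N^{-1}\nu^{\otimes s}$ is a probability measure on the $n$ nonzero atoms of $P$, and

$$\alpha_{\mathcal{B}_{cell}}(P,Q)=\frac1N\sup_{y\in\mathbb{R}^s}\prod_{j=1}^s\bigl|\nu((-\infty,y_j])\bigr|=2^{-s}L_n.$$

## 3 The cell discrepancy for a fixed support

In this section, the retained scenarios are $\xi^1,\dots,\xi^n$, and the $p_i$ need not be ordered.

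### 3.1 The coefficients of the linear program

For $B\subseteq\mathbb{R}^s$, let $T(B):=\{i\in\{1,\dots,n\}\mid\xi^i\in B\}$. The reduced critical index sets of [4, Sect. 3.1] form the family $\mathcal{I}^*:=\{T([y])\mid y\in\mathbb{R}^s\}$. With each $J\in\mathcal{I}^*$ one associates

$$\gamma^J:=\max\{P([y])\mid T([y])=J\},\qquad\gamma_J:=\min\{P([y])\mid T([y])=J\}.$$

For $Q=\sum_{i=1}^nq_i\delta_{\xi^i}$, grouping the cells according to $T([y])$ gives

$$\alpha_{\mathcal{B}_{cell}}(P,Q)=\max_{J\in\mathcal{I}^*}\max\Bigl\{\gamma^J-\sum_{i\in J}q_i,\ \sum_{i\in J}q_i-\gamma_J\Bigr\},$$

so optimizing the weights is a linear program. The coefficient $\gamma_J$ is the probability of the smallest cell containing $\{\xi^i\mid i\in J\}$, or zero if $J=\emptyset$. What remains is to determine $\mathcal{I}^*$ and the $\gamma^J$.

### 3.2 Supporting cells

Following [4], choose $c,d\in\mathbb{R}^s$ with $c<\xi^i<d$ for $i=1,\dots,N$. Let $r^j$ be the point obtained from $c$ by replacing $c_j$ with $d_j$, and put $R:=\{\xi^1,\dots,\xi^n,r^1,\dots,r^s\}$.

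**Definition 3.1** A cell $[z]$ is *supporting* if there are $x^1,\dots,x^s\in R\cap[z]$ with $x^j_j=z_j$ for $j=1,\dots,s$.

The next two statements are Proposition 3.1 and Corollary 3.1 of [4].

**Proposition 3.1** *Each $J\in\mathcal{I}^*$ admits a supporting cell $[z]$ with $T(\operatorname{int}[z])=J$ and $P(\operatorname{int}[z])=\gamma^J$.*

*Proof* Put $G_j:=\{\xi^1_j,\dots,\xi^N_j,d_j\}$ and $G:=G_1\times\dots\times G_s$. The closed cells $[y]$, $y\in\mathbb{R}^s$, and the open cells $\operatorname{int}[z]$, $z\in G$, cut out the same subsets of $\{\xi^1,\dots,\xi^N\}$. Indeed, given $y$, take for $z_j$ the least element of $G_j$ exceeding $y_j$, or $d_j$ if there is none. Given $z$, obtain $y$ by lowering all coordinates slightly.

Consequently, $\gamma^J$ is the maximum of $P(\operatorname{int}[z])$ over the nonempty finite set $\{z\in G\mid T(\operatorname{int}[z])=J\}$. Since $P(\operatorname{int}[z])$ is nondecreasing in $z$, the maximum is attained at an element $z$ of this set that is maximal in the coordinatewise order.

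To see that $[z]$ is supporting, fix $j$. If $z_j=d_j$, take $x^j:=r^j$, which lies in $[z]$ because $c<z$. Otherwise, raise $z_j$ to the next element $z_j'$ of $G_j$. By maximality, some $\xi^i$ with $i\le n$ enters the open cell, so that $\xi^i_k<z_k$ for $k\ne j$ and $z_j\le\xi^i_j<z_j'$. As $\xi^i_j\in G_j$, this forces $\xi^i_j=z_j$, and we take $x^j:=\xi^i$. □

**Corollary 3.1** *One has $\mathcal{I}^*=\{T(\operatorname{int}[z])\mid[z]\text{ is supporting}\}$ and, for $J\in\mathcal{I}^*$,*

$$\gamma^J=\max\{P(\operatorname{int}[z])\mid[z]\text{ is supporting},\ T(\operatorname{int}[z])=J\}.$$

*Proof* Proposition 3.1 gives '$\subseteq$' and '$\le$'. The reverse relations hold because any open cell contains the same atoms of $P$ as a slightly smaller closed cell. □
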